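# The Price of a Layer in Safe Backstepping: Unmatched Disturbances and an Equivalent Dead Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe backstepping compensates for an unmatched disturbance through any number of layers, provided that states and inputs may be as large as needed. This paper determines what the layers cost when they are undisturbed integrators with prescribed magnitude bounds. The bounds assign a time constant to each layer, and the cost is governed by their sum $T$. For a scalar integrator top layer with disturbance bound $\delta$, the narrowest corridor that a causal controller can enforce has half-width between $\delta T/4$ and $\delta T$, and a quadratic input-to-state safe backstepping barrier enforces $5\delta T$, at every depth. As the largest time constant becomes negligible relative to $T$, the optimal half-width is asymptotic to $(2/\pi)\delta T$, and the best quadratic backstepping barrier loses exactly the factor $1.2426\ldots$. In the same limit, for any smooth control-affine top layer and compact constraint set, the layers are equivalent for safety to a dead time $2T/\pi$, up to arbitrarily small tolerances.

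## I. Introduction

Control barrier functions (CBFs) [2] and their input-to-state safe (ISSf) versions [3], [4] certify that a disturbed system stays near a safe set. When the disturbance is unmatched, every correction must pass through the layers that separate it from the input. Cohen, Ong, and Ames [1] showed that CBF backstepping [5] produces an optimal-decay ISSf-CBF (OD-ISSf-CBF) for strict-feedback systems with any number of such layers. Their construction places no bounds on the intermediate states or the input. Once bounds are imposed, two questions arise. How much safety does each layer cost? How much of that cost is due to the system, and how much to the backstepping barrier?

Existing results address neighboring problems. Compatibility of a given ISSf-CBF with input bounds is characterized in [6] for matched disturbances. Robust controlled invariant sets of discrete-time linear systems can be approximated numerically [7]. They have a closed form for discrete-time Brunovsky chains with box constraints [8], but such a chain is a delay line by construction, whereas a continuous-time chain responds immediately. Invariant ellipsoids bound peak-to-peak gains [9], although they can be very conservative [10]. Replacing many small lags by a dead time is a familiar approximation for fixed linear plants [11]. We know of no earlier bounds for continuous-time chains that cover all nonlinear controllers and are tight uniformly in the depth.

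In this paper, we answer both questions for integrator layers and quadratic barriers, using tools from the theory of quasianalytic functions. Our time $T$ is the sum in the Denjoy–Carleman theorem. Convolving box functions is the classical construction in that theory [12, Sec. 1.3], and our two lower estimates adapt Bang's real-variable method [13] and Carleman's transform method. The constant $2/\pi$ arises there in connection with Hirschman's work [14] (see [15]), and also in Bode's gain–phase relation [16]. Those results concern one signal or one linear filter, whereas ours concern controllers playing against a disturbance.

Our contributions are: i) for a scalar integrator top layer, bounds showing that the optimal corridor and the best quadratic backstepping corridor are both within absolute factors of $\delta T$; ii) the exact constant for each when no layer dominates; iii) in the same regime, an approximate equivalence between the layers and a dead time, for nonlinear top layers with compact constraints.

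## II. Background

**Input-to-State Safe CBFs:** Consider $\dot\xi=f(\xi)+g(\xi)u+w(\xi)d$ with $\|d\|_\infty\le\delta$. A smooth function $h$ is an OD-ISSf-CBF in the sense of [1], with the identity as class $\mathcal K$ function, whenever there are $\theta,\varepsilon>0$ and a locally Lipschitz controller $k$ such that, everywhere,
$$L_fh+L_gh\,k>-\theta h+\tfrac1\varepsilon\|L_wh\|^2. \tag{1}$$
Completing the square as in [4] gives $\dot h\ge-\theta h-\varepsilon\delta^2/4$, so the set
$$\mathcal S_\delta=\{\xi\mid h(\xi)+\varepsilon\delta^2/(4\theta)\ge0\} \tag{2}$$
is forward invariant. This inflation is half of the one stated in [1].

**Stacks of Integrators:** We study strict-feedback systems
$$\dot z=f_z(z)+g_z(z)x_0+w_z(z)d,\qquad \dot x_j=x_{j+1}\ \ (0\le j<n),\qquad x_n=u, \tag{3}$$
with smooth $f_z,g_z,w_z$ and $n\ge1$, under the bounds
$$\|x_j\|\le m_j,\qquad 1\le j\le n. \tag{4}$$
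Here $m_j\in(0,\infty]$, and only $m_n$ must be finite. We call the integrators with their bounds a *stack*.

A *policy* is a causal map from measurable disturbances to measurable inputs: disturbances that agree on $[0,t]$ produce inputs that agree on $[0,t]$. Every well-posed feedback, static or dynamic, defines a policy.

**Definition 1.** Fix a reference amplitude $m_0\in(0,\infty)$, and let $(\bar m_j)$ be the largest log-convex minorant of $(m_0,\dots,m_n)$. The *time constants* of the stack are $\tau_j=\bar m_{j-1}/\bar m_j$, so that $\tau_1\ge\dots\ge\tau_n$. We set
$$T=\sum_{j=1}^n\tau_j,\qquad \eta=\frac{\tau_1}{T},\qquad D=\frac{2T}{\pi}.$$

Call $j$ a *contact index* if $\bar m_j=m_j$. The indices $0$ and $n$ are contact indices, as is every $j$ with $\tau_j>\tau_{j+1}$. For $r>0$, the minimum of $\bar m_jr^{-j}$ is attained at the contact index $j=\#\{i\mid\tau_ir>1\}$. Hence
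$$\Pi(r):=\prod_{j=1}^n\min\Big\{1,\frac1{\tau_jr}\Big\}=\min_{0\le j\le n}\frac{m_j}{m_0r^j}. \tag{5}$$

**Kernels:** A *kernel* is an integrable real function $\phi$ that vanishes at negative times and has integral one. Its derivatives are taken as distributions on $\mathbb R$. We write $\hat\phi$ for the Laplace transform and, for $t\ge0$ and $\theta>0$,
$$\Phi(t)=\int_t^\infty\phi,\qquad I\phi(t)=\int_0^t\phi,\qquad \|\phi\|_\theta^2=\frac1\theta\int_0^\infty e^{\theta t}\phi(t)^2\,dt.$$
For any function $\phi$ on $[0,\infty)$, the Cauchy–Schwarz and Young inequalities give
$$\|\phi\|_{L^1}\le\|\phi\|_\theta,\qquad \|\Phi\|_\theta\le\tfrac2\theta\|\phi\|_\theta. \tag{6}$$

## III. Depth-Independent Safety Bounds

We begin with the scalar top layer
$$\dot z=x_0+d,\qquad |d|\le\delta. \tag{7}$$
For this system we take $m_0=\delta>0$ in Definition 1 and leave $x_0$ unconstrained. With $\xi=(z,x_0,\dots,x_{n-1})$, the dynamics read $\dot\xi=A\xi+Bu+Ed$.

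Applying the recursion of [1] to $c-z^2$ with linear virtual controllers $k_j$ gives the *quadratic backstepping barrier*
$$h(\xi)=c-z^2-\sum_{j=0}^{n-1}\frac1{2\mu_j}\big(x_j-k_j(z,x_0,\dots,x_{j-1})\big)^2, \tag{8}$$
where $c,\mu_j>0$. By successive completion of squares, the superlevel sets of such functions that have nonempty interior are exactly the ellipsoids centered at the origin.

**Definition 2.** The *optimal half-width* $a^*$ is the infimum of all $a$ for which some initial state and policy maintain $|z|\le a$ and (4) for all times and disturbances.

The *backstepping half-width* $a_{\rm bs}$ is the infimum of all $a$ for which a locally Lipschitz feedback renders some centered ellipsoid forward invariant for all disturbances, with $|z|\le a$ and (4) holding on that ellipsoid.

Clearly $a^*\le a_{\rm bs}$. The following lemma extracts a step response from an arbitrary nonlinear policy.

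**Lemma 1.** *If $a>a^*$, there is a function $v$ on $[0,\infty)$, with $v^{(n-1)}$ Lipschitz and $v(0)=\dots=v^{(n-1)}(0)=0$, such that*
$$|t-Iv(t)|\le a/\delta,\qquad |v^{(j)}|\le m_j/(2\delta)\quad(1\le j\le n).$$

*Proof.* Let $\mathcal W$ be the set of states from which some input maintains $|z|\le a$ and (4) under $d\equiv\delta$. This set is convex. It is closed by weak-* compactness of the inputs bounded by $m_n$.

Run a successful policy against $d\equiv-\delta$. The disturbance could switch to $\delta$ at any time, so causality places the whole trajectory in $\mathcal W$. Since $z$ and $z^{(n+1)}=u$ are bounded along it, so are all intermediate derivatives. Therefore the time averages of $x_0-\delta=\dot z$ and of $x_j=\dot x_{j-1}$, $1\le j<n$, tend to zero. Time averages of the state lie in $\mathcal W$, so $(\bar z,\delta,0,\dots,0)\in\mathcal W$ for some $|\bar z|\le a$.

Take an admissible trajectory from this state under $d\equiv\delta$, and put $v=(\delta-x_0)/(2\delta)$. Then $z(t)-\bar z=2\delta(t-Iv(t))$, and the claims follow. ∎

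**Theorem 1.** *For (7) and every stack,*
$$\tfrac14\,\delta T\le a^*\le\delta T.$$
*The upper bound is an equality when $n=1$.*

*Proof.* Let $b_j$ be the uniform probability density on $[0,2\tau_j]$. Its derivative is a measure of total variation $1/\tau_j$. Put $\phi=b_1*\dots*b_n$, start at the origin, and use $u=-\phi^{(n)}*d$. Then $x_j=-\phi^{(j)}*d$, so
$$|x_j|\le\delta\prod_{i\le j}\tau_i^{-1}=\bar m_j\le m_j.$$
Moreover, $z=\Phi*d$, where $\Phi\ge0$ and $\int_0^\infty\Phi=T$ is the mean of $\phi$. Hence $a^*\le\delta T$.

For the lower bound, take $a>a^*$ and $v$ from Lemma 1. Define
$$q_j=\frac{2\delta|v^{(j)}|}{\bar m_j},\qquad \lambda_j=\frac4{\tau_j},\qquad t_j=\frac{\ln4}{4}\sum_{i>j}\tau_i.$$
Then $q_{j-1}\le\tau_j^{-1}Iq_j$, and $q_j\le1$ at each contact index $j\ge1$.

We claim that $q_j(t)\le e^{\lambda_j(t-t_j)}$ for $1\le j\le n$ and $t\ge0$. This holds for $j=n$. If it holds for $j$, integration gives
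$$q_{j-1}(t)\le\tfrac14e^{\lambda_j(t-t_j)}=e^{\lambda_j(t-t_{j-1})}. \tag{9}$$
For $j\ge2$, this is the claim for $j-1$ if $\lambda_{j-1}=\lambda_j$. Otherwise $j-1$ is a contact index, and the claim follows from $\min\{1,e^{\lambda_jr}\}\le e^{\lambda_{j-1}r}$, which holds for all real $r$.

Taking $j=1$ in (9) yields $|v(t)|\le\frac12e^{\lambda_1(t-t_0)}$. At $t=t_0+(\ln2)/\lambda_1$, we therefore have $Iv(t)\le1/\lambda_1$, and
$$\frac a\delta\ge\frac{\ln4}{4}T-\frac{1-\ln2}{4}\tau_1\ge\frac{3\ln2-1}{4}T>\frac T4.$$
If $n=1$, then $v(t)\le t/(2T)$, and evaluating at $t=2T$ gives $a/\delta\ge T$. ∎

The policy above filters the disturbance. The next lemma turns such a filter into a backstepping barrier and a static feedback, through a Gramian version of the invariant-ellipsoid condition of [9].

**Lemma 2.** *Let $\phi$ be a kernel with $\|\phi\|_\theta<\infty$ and $\delta\|\phi^{(j)}\|_\theta<m_j$ for $1\le j\le n$. For every $a>\delta\|\Phi\|_\theta$, there are a function $h$ of the form (8) and a linear controller satisfying (1) such that $|z|\le a$ and (4) hold on $\mathcal S_\delta$. In particular, $a_{\rm bs}\le\delta\|\Phi\|_\theta$.*

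*Proof.* The functions $X=(\Phi,-\phi,\dots,-\phi^{(n-1)})$ and $U=-\phi^{(n)}$ satisfy $\dot X=AX+BU$ and $X(0)=E$. Define
$$Q=\frac{\delta^2}\theta\int_0^\infty e^{\theta t}XX^\top dt,\qquad Y=\frac{\delta^2}\theta\int_0^\infty e^{\theta t}UX^\top dt.$$
Suppose $p^\top X\equiv0$. Evaluating at $t=0$ shows that the first entry of $p$ vanishes. If $p\ne0$, then $\phi$ solves a nontrivial linear differential equation with zero initial data, contradicting $\int\phi=1$. Thus $Q\succ0$.

Integrating the derivative of $e^{\theta t}XX^\top$ over $[0,\infty)$ gives
$$AQ+BY+(AQ+BY)^\top+\theta Q+\tfrac{\delta^2}\theta EE^\top=0. \tag{10}$$
Let $V=\xi^\top Q^{-1}\xi$, $k=YQ^{-1}\xi$, and $a_0=\delta\|\Phi\|_\theta$. The minimum of $V$ for fixed $z$ is $z^2/a_0^2$, so $h=c-a_0^2V$ has the form (8). By (10),
$$L_fh+L_gh\,k+\theta h=\theta c+\frac{\delta^2}{4\theta a_0^2}|L_wh|^2.$$
Hence (1) holds with $\varepsilon=4\theta a_0^2/\delta^2$, and $\mathcal S_\delta=\{V\le1+c/a_0^2\}$.

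On $\{V\le1\}$, the diagonal of $Q$ gives $|z|\le a_0$ and $|x_j|\le\delta\|\phi^{(j)}\|_\theta$ for $j<n$. A Schur complement in the Gramian of $(X,U)$ gives $k^2\le YQ^{-1}Y^\top\le\delta^2\|\phi^{(n)}\|_\theta^2$ on the same set. All required bounds thus hold strictly there, and they persist on $\mathcal S_\delta$ for small $c>0$. ∎

**Theorem 2.** *For (7) and every stack, there are an OD-ISSf-CBF of the form (8) and a linear controller satisfying (1) such that $|z|\le5\delta T$ and (4) hold on $\mathcal S_\delta$. Consequently, $a_{\rm bs}\le20a^*$.*

*Proof.* Set $L=5T$, $\theta=1/L$, and $\ell=3T+2\tau_1$. Let $\psi(t)=6t(\ell-t)/\ell^3$ on $[0,\ell]$, extended by zero, and put $\phi=\psi*b_2*\dots*b_n$. This probability density is supported on $[0,L]$ and symmetric about $L/2$.

Since $\|\psi'\|_{L^2}^2=12/\ell^3$, we have $\delta^2\|\phi^{(j)}\|_{L^2}^2\le12\tau_1^2\bar m_j^2/\ell^3$ for $1\le j\le n$. The arithmetic–geometric mean inequality and $\tau_1\le T$ give $\ell^3\ge125T\tau_1^2$. By symmetry, the weight $e^{\theta t}$ may be replaced by $\frac12(e^{\theta t}+e^{\theta(L-t)})\le\frac{1+e}2$. Therefore
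$$\delta^2\|\phi^{(j)}\|_\theta^2\le\frac{6(1+e)}{25}\bar m_j^2<m_j^2.$$
The function $\Phi$ is nonincreasing and satisfies $\int\Phi^2\le\int\Phi=L/2$. Chebyshev's integral inequality then gives $\|\Phi\|_\theta^2\le\frac{e-1}2L^2<L^2$. Lemma 2 and Theorem 1 finish the proof. ∎

## IV. Deep Stacks as Dead Times

We now consider stacks in which no layer dominates, meaning $\eta\to0$. Since $n\ge1/\eta$, these stacks are deep. No other regularity of the bounds is assumed.

### A. The Limiting Delay

Throughout this subsection, $T$ is fixed and $\eta\to0$. For $\operatorname{Re}s>0$, define $G=\prod_jG_j$ by
$$-\ln G_j(s)=\frac2\pi\int_0^\infty\frac{s\ln^+(\tau_j\omega)}{s^2+\omega^2}\,d\omega=\frac2\pi\int_0^{\tau_js}\frac{\arctan r}r\,dr.$$
The first expression shows that $\ln|G|$ is the Poisson integral of $\ln\Pi(|\omega|)$. We use three properties:
$$|G_j(s)|\le\min\Big\{1,\frac1{\tau_j|s|}\Big\},\qquad |G(\rho+i\omega)|\le G(\rho),\qquad G(s)\to e^{-Ds}. \tag{11}$$
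The first holds because $\ln^+=\max\{0,\ln\}$ and the Poisson integral of $\ln|\omega|$ is $\ln|s|$. The second holds for $\rho>0$ because $\ln\Pi(|\omega|)$ and the Poisson kernel are both even and nonincreasing in $|\omega|$. The third holds pointwise on $\operatorname{Re}s\ge0$, because $-\ln G_j(s)=\frac2\pi\tau_js+O(\tau_j^3|s|^3)$ and $\sum_j\tau_j^3\le\eta^2T^3$.

The following two lemmas show that, in the limit, a stack cannot respond before time $D$ and can respond freely afterwards.

**Lemma 3.** *Fix $C>0$. Consider functions $v$ on $[0,\infty)$ whose Laplace transforms converge absolutely and satisfy $|\hat v(s)|\le C|s|\,\Pi(|s|)$ on $\operatorname{Re}s\ge1$. Then $\max_{[0,D]}|I^3v|\to0$, uniformly over all such $v$. In particular, $v$ and $Iv$ tend to zero as distributions on $(0,D)$.*

*Proof.* The function $F(s)=\hat v(1+s)/(C(1+s))$ is bounded and holomorphic on the right half-plane, and $|F(i\omega)|\le\Pi(|\omega|)$. For such a function, $\ln|F|$ is at most the Poisson integral of its boundary values [17]. Hence $|F(\rho+i\omega)|\le G(\rho)$ by (11). Inverting $\hat v(s)/s^3$ along $\operatorname{Re}s=1+\rho$ gives
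$$|I^3v(t)|\le\frac{C\,G(\rho)e^{(1+\rho)D}}{2(1+\rho)},\qquad 0\le t\le D.$$
The right side tends to $Ce^D/(2(1+\rho))$, and $\rho$ is arbitrary. ∎

**Lemma 4.** *Fix $\theta>0$ and a smooth probability density $\psi$ with compact support in $(0,\infty)$. There are kernels $\phi$, one for each stack, such that*
$$\|\phi-\psi(\cdot-D)\|_\theta\to0,\qquad \max_{1\le j\le n}\frac{m_0\|\phi^{(j)}\|_\theta}{\bar m_j}\to0.$$

*Proof.* Let $\beta=\theta/2$ and define $\hat\phi(s)=\hat\psi(s)G(s+\beta)/G(\beta)$ on $\operatorname{Re}s>-\beta$. By (11), $\tau_i|s||G_i(s+\beta)|\le1+\beta\tau_i$. Using this for $2\le i\le j$, and $|G_i|\le1$ for the other factors, we obtain
$$|s^j\hat\phi(s)|\le\frac{e^{\beta T}}{G(\beta)}\,\frac{\tau_1\bar m_j}{m_0}\,|s\hat\psi(s)|,\qquad 1\le j\le n. \tag{12}$$
Also $|\hat\phi|\le|\hat\psi|/G(\beta)$.

By the Paley–Wiener theorem [17], a holomorphic function on this half-plane with uniformly bounded $L^2$ norms on vertical lines is the transform of a function supported on $[0,\infty)$. Its $L^2$ norm on the boundary line is $\sqrt{2\pi\theta}$ times the $\theta$-norm of that function. Since $\hat\phi$ is real on the real axis and $\hat\phi(0)=1$, it defines a kernel.

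The second claim follows from (12), since $\tau_1\to0$ and $G(\beta)\to e^{-D\beta}$. The first follows from $\hat\phi(s)\to\hat\psi(s)e^{-Ds}$ by dominated convergence on the boundary line. ∎

### B. Sharp Constants

We can now separate the cost of the layers from the cost of the barrier.

**Theorem 3.** *For (7), along every sequence of stacks with $\eta\to0$,*
$$\frac{a^*}{\delta T}\to\frac2\pi,\qquad \frac{a_{\rm bs}}{a^*}\to\kappa:=\min_{s>0}\frac{\sqrt{e^s-1}}s=1.2426\ldots$$
*The second limit is achieved by the sets $\mathcal S_\delta$ of OD-ISSf-CBFs of the form (8) with linear controllers.*

*Proof.* Rescale time and amplitude so that $\delta=T=1$.

*Upper bounds.* Apply Lemma 4 with $\psi$ supported in $(0,\ell)$. By (6), $\Phi$ converges in $\|\cdot\|_\theta$ and in $L^1$ to a function with values in $[0,1]$ and support in $[0,D+\ell]$. For small $\eta$, the policy $u=-\phi^{(n)}*d$ respects (4) and gives $z=\Phi*d$, and Lemma 2 applies. Hence
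$$\limsup a^*\le D+\ell,\qquad \limsup a_{\rm bs}\le\frac{\sqrt{e^{\theta(D+\ell)}-1}}\theta.$$
Letting $\ell\to0$ and optimizing over $\theta$ gives the bounds $D$ and $\kappa D$.

*Lower bound for $a^*$.* Take $a=a^*+\eta\le2$ and $v$ from Lemma 1. On $\operatorname{Re}s\ge1$, we have $|\hat v|\le(1+a)|s|$ and $|\hat v|\le m_j|s|^{-j}$ for $1\le j\le n$. By (5), Lemma 3 applies. Testing $Iv(t)\ge t-a$ against smooth probability densities supported in $(D-\ell,D)$ gives $\liminf a^*\ge D-\ell$ for every small $\ell$.

*Lower bound for $a_{\rm bs}$.* Take $a=a_{\rm bs}+\eta\le6$, with an ellipsoid $\mathcal E$ and a feedback as in Definition 2. We may assume $n\ge2$.

We first show that
$$|x_{n-1}|\le8m_n\quad\text{on }\mathcal E. \tag{13}$$
Let $i$ be the largest contact index below $n$, so that $m_i=m_n\tau_n^{n-i}$. Follow the undisturbed closed loop from any point of $\mathcal E$. By the mean value theorem for finite differences with step $2\tau_n$, a $C^q$ function bounded by $M$ has $q$-th derivative of magnitude at most $M\tau_n^{-q}$ somewhere in $[0,2q\tau_n]$.

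If $i\ge1$, apply this to $x_i$ with $q=n-1-i$. If $i=0$, apply it to $z$ with $q=n$. In both cases $q\tau_n\le1$, and $|x_{n-1}(t)|\le6m_n$ for some $t\le2$. Since $|\dot x_{n-1}|\le m_n$, (13) follows.

Next, write $\xi=(\zeta,x_{n-1})$ and
$$\mathcal E=\{\zeta^\top P\zeta+p_0(x_{n-1}-K\zeta)^2\le1\},$$
with $P\succ0$ and $p_0>0$. Let $\dot\zeta=F\zeta+Ed$ be the dynamics under the last virtual controller $x_{n-1}=K\zeta$, where $E$ again denotes the first basis vector. At boundary points with $x_{n-1}=K\zeta$, the input does not affect the derivative of the quadratic form. Invariance and homogeneity therefore give
$$d^2\le\zeta^\top P\zeta\implies 2\zeta^\top P(F\zeta+Ed)\le0.$$

The S-lemma [18] states that if a quadratic form $q_1$ takes a positive value, and $q_1\ge0$ implies $q_0\le0$ for another quadratic form $q_0$, then $q_0+\theta q_1\le0$ for some $\theta\ge0$. Apply it with $q_1=\zeta^\top P\zeta-d^2$. Since $PE\ne0$, we must have $\theta>0$. Maximizing over $d$ yields
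$$FP^{-1}+P^{-1}F^\top+\theta P^{-1}+\tfrac1\theta EE^\top\preceq0.$$
Let $X(t)=e^{Ft}E$. Integrating the derivative of $e^{\theta t}e^{Ft}P^{-1}e^{F^\top t}$ gives $\frac1\theta\int_0^\infty e^{\theta t}XX^\top dt\preceq P^{-1}$. Thus, for every vector $p$,
$$\|p^\top X\|_{L^1}\le\|p^\top X\|_\theta\le\max\{|p^\top\zeta|:(\zeta,K\zeta)\in\mathcal E\}. \tag{14}$$

Let $Z$ be the first entry of $X$ and put $v=1-Z$, so that $v(0)=\dots=v^{(n-1)}(0)=0$. By (4), (13), and (14),
$$\|Z\|_\theta\le a,\qquad \|v^{(j+1)}\|_{L^1}\le m_j\ \ (1\le j<n),\qquad \|v^{(n)}\|_{L^1}\le8m_n.$$
Hence $|\hat v(s)|\le8\Pi(|s|)$ on $\operatorname{Re}s\ge1$. By Lemma 3, $Z\to1$ as a distribution on $(0,D)$.

Finally, pass to a subsequence along which $a$ tends to its lower limit $a_\infty$ and $\theta\to\theta_\infty\in[0,\infty]$. For a nonzero test function $\chi\ge0$ on $(0,D)$, Cauchy–Schwarz gives
$$\Big(\int Z\chi\Big)^2\le a^2\,\theta\int e^{-\theta t}\chi^2.$$
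The left side tends to $(\int\chi)^2>0$. The right side would tend to zero if $\theta_\infty$ were $0$ or $\infty$, so both values are excluded. Passing to the limit, and then letting $\chi\to e^{\theta_\infty t}$ in $L^2(0,D)$, yields
$$a_\infty^2\ge\frac{e^{\theta_\infty D}-1}{\theta_\infty^2}\ge\kappa^2D^2.\qquad∎$$

The lower bound allows any locally Lipschitz feedback, including optimization-based safety filters. The factor $\kappa$ is therefore caused by the shape of the safe set.

### C. Nonlinear Top Layers

The half-width $\delta D$ is the distance that the disturbance can move $z$ during a dead time $D$. We now show that this interpretation extends to the general top layer in (3).

Write $\mathcal F(z,v,d)=f_z(z)+g_z(z)v+w_z(z)d$, and consider
$$\dot z=\mathcal F(z,v,d)+r,\qquad z(0)=z_0,\qquad \|d\|_\infty\le\delta,\quad \|r\|_\infty\le\gamma. \tag{15}$$
Policies may now depend causally on $(d,r)$. We compare two actuators of amplitude $m_0$:

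- A *stack* starts at rest and produces $v=x_0$. Its policy must maintain (4) and $\|x_0\|\le m_0$.
- A *dead time* $D'$ produces $v(t)=c(t-D')$, where the policy chooses $c$ with $\|c\|\le m_0$, and $c=0$ at negative times.

A set is *safe with slack $\gamma$* through an actuator if some policy keeps $z$ in it for all times and all $(d,r)$. It is *safe* if this holds with $r\equiv0$.

**Theorem 4.** *Fix the top layer, a compact set $\mathcal S_z$, constants $\delta,m_0,D>0$, and a tolerance $\gamma\in(0,D)$. Let $\mathcal S_z^\gamma$ be the closed $\gamma$-neighborhood of $\mathcal S_z$. There is $\eta^*>0$ such that the following hold for every $z_0$ and every stack with $2T/\pi=D$ and $\eta\le\eta^*$:*

1. *If $\mathcal S_z$ is safe with slack $\gamma$ through the dead time $D$, then $\mathcal S_z^\gamma$ is safe through the stack.*
2. *If $\mathcal S_z$ is safe with slack $\gamma$ through the stack, then $\mathcal S_z^\gamma$ is safe through the dead time $D-\gamma$.*

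*Proof.* Let $\tilde v$ be the output of the actuator in the hypothesis under its safe policy, as a function of $(d,r)$. Given $\sigma_0>0$, we first show that, for small $\eta$, the other actuator has a policy whose output $v$ satisfies
$$\Big\|\int_s^t(v-\tilde v)\Big\|\le\sigma_0\quad\text{for all }(d,r)\text{ and }0\le s\le t\le s+1. \tag{16}$$

In case 1, $\tilde v=c(\cdot-D)$. Take $\phi$ from Lemma 4, with $\theta=1$ and $\psi$ supported in $(0,\ell)$, and set $v=\phi*c/\|\phi\|_{L^1}$. For small $\eta$, this is an admissible stack output. Since $\phi/\|\phi\|_{L^1}\to\psi(\cdot-D)$ in $L^1$, the left side of (16) is at most $2m_0\ell+o(1)$. A small $\ell$ gives (16).

In case 2, set $v=0$ on $[0,D)$. On $[D+i\gamma,D+(i+1)\gamma)$, $i\ge0$, let $v$ be the output that the stack policy would produce if $(d,r)$ were replaced by zero after time $(i+1)\gamma$. This is an admissible output of the dead time $D-\gamma$.

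On each of these pieces, $v-\tilde v$ is the difference of two admissible stack outputs whose states agree at a time $D$ before the end of the piece. Measured from that time, the difference $y$ starts at rest and satisfies $\|y^{(j)}\|\le2m_j$ for $0\le j\le n$. Hence $\|\hat y(s)\|\le2m_0\Pi(|s|)$ on $\operatorname{Re}s\ge1$, and Lemma 3 gives $I^3y\to0$ uniformly on $[0,D]$. The functions $Iy$ are uniformly Lipschitz, so the Arzelà–Ascoli theorem gives $Iy\to0$ uniformly on $[0,D]$ and over all such $y$. A unit interval meets at most $2+1/\gamma$ pieces, which proves (16).

It remains to prevent these errors from accumulating. We use control with a guide, due to Krasovskii and Subbotin [19]. Let $L>0$ be a Lipschitz constant of $\mathcal F$ in $z$ on $\mathcal S_z^\gamma$, for $\|v\|\le m_0$ and $\|d\|\le\delta$. Put $\Delta=\min\{1,1/(4L)\}$ and $\sigma=\gamma\Delta/5$. Run the plant and a simulated guide from $z_0$:
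$$\dot z=\mathcal F(z,v,d),\qquad \dot{\tilde z}=\mathcal F(\tilde z,\tilde v,d)+r.$$
With $e=z-\tilde z$, feed both policies the artificial signal $r=e(i\Delta)/\Delta$ on $[i\Delta,(i+1)\Delta)$. This defines $r$ recursively as a causal function of $d$.

As long as $\|r\|\le\gamma$, the guide stays in $\mathcal S_z$ and has uniformly bounded speed. Integration by parts and (16) then give $\|\int_s^tg_z(\tilde z)(v-\tilde v)\|\le C\sigma_0$, where $C$ is independent of the stack, the policy, and $z_0$. Choose $\sigma_0=\sigma/C$.

Suppose $\|e(i\Delta)\|\le2\sigma$, as holds for $i=0$. Then $\|r\|\le\gamma$ on the next interval. Let $M(t)$ be the maximum of $\|e\|$ on $[i\Delta,t]$. While $M(t)\le\gamma$ and $t\le(i+1)\Delta$,
$$\|e(t)\|\le\Big(1-\frac{t-i\Delta}\Delta\Big)2\sigma+\frac{M(t)}4+\sigma.$$
Thus $M(t)\le4\sigma<\gamma$ on the whole interval, and $\|e((i+1)\Delta)\|\le2\sigma$. By induction, $z$ remains in $\mathcal S_z^\gamma$ for all time. ∎

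## V. Examples

**Inverted Pendulum:** The pendulum of [1] has top layer $\dot q=x_0+\nu d$, where $x_0$ is its second state. Under any controller, $\dot x_0$ is a causal function of $d$, so it can be viewed as the input of a one-layer stack. By Theorem 1, keeping $|q|\le a$ forces the worst-case peak of $|\dot x_0|$ to be at least $\nu^2\delta^2/a$, however the barrier is tuned.

**Input Bound Only:** If $m_n$ is the only finite bound in (4), then for (7) we have $T=n(\delta/m_n)^{1/n}$ and $\eta=1/n$. By Theorem 1, a corridor of half-width $a$ requires $m_n\ge\delta(n\delta/4a)^n$, and $m_n\ge\delta(n\delta/a)^n$ suffices. For any fixed input bound, however large, Theorem 3 gives
$$\frac{a^*}n\to\frac{2\delta}\pi\approx0.637\,\delta,\qquad \frac{a_{\rm bs}}n\to\frac{2\kappa\delta}\pi\approx0.791\,\delta.$$
These are the asymptotic prices per layer for the best controller and for the best quadratic backstepping barrier.

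**Unbounded Depth:** For (7), let $m_j=\delta(j!)^s$ with $s>0$, so that $\tau_j=j^{-s}$. By Theorems 1 and 2, a corridor of some fixed width can be enforced at every depth if and only if $s>1$. In that case, quadratic backstepping barriers also enforce one. At the threshold $s=1$, Theorem 3 gives $a^*\sim(2/\pi)\delta\ln n$.

## VI. Conclusions

For a disturbed scalar integrator driven through bounded integrator layers, one explicit time $T$ determines the achievable corridor up to absolute factors, and quadratic ISSf backstepping achieves that order at every depth. When no layer dominates, the layers act as a dead time $2T/\pi$, and the quadratic barrier loses about 24% in half-width. We do not claim that the constants $1/4$ and $5$ are optimal. We also leave open whether nonlinear virtual controllers remove the factor $\kappa$, and how the results change when disturbances enter the stack itself.
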